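\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\noindent{\LARGE How Much Must Be Removed Near an Intersection?\\[3pt]
A $d^{d/4}$ Threshold for Error-Free Multi-Manifold Clustering}

\bigskip\noindent
Arias-Castro, Lerman and Zhang separate two intersecting surfaces by setting aside the points near the intersection and clustering the others without error. We determine how many points any method has to set aside, uniformly in the dimension $d$ of the surfaces. From a sample of size $n$, the best fraction that can be labeled without error is $\P(|Z|>t)$, where $Z$ is standard normal and $t$ is of order $\sqrt d\,n^{-2/d}$, up to a factor $(\log n)^{2/d}$. The threshold for labeling half of the sample is therefore $d^{d/4}e^{O(d)}$, even for two nearly round spheres meeting at a nearly right angle. Local PCA attains this bound once its last step is modified. In contrast, $e^{O(d)}$ points suffice if the surfaces are separated, or if the ambient dimension is $O(d)$ and a small fraction of errors is tolerated.
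\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

Consider $n$ points drawn uniformly from the union of two smooth $d$-dimensional surfaces that cross at a positive angle. Arias-Castro, Lerman and Zhang (2013), henceforth ALZ, showed that the two clusters can be recovered by comparing covariance matrices computed in balls of radius $r\asymp(\log n/n)^{1/d}$. Their Algorithm~2 has an \emph{intersection-removal step}, which deletes some of the points within distance $O(r)$ of the intersection. They prove that, with high probability, the remaining points are clustered without a single error. The deleted points are then assigned by proximity, with no guarantee.

We ask how small the deleted set can be made, by any method. In fixed dimension it is a vanishing part of the sample. This changes when $d$ is large. If two unit spheres meet along a common equator, most of their volume lies within distance of order $d^{-1/2}$ of the intersection, and removing even a thin band removes nearly everything.

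Our main result is a lower bound showing that this cannot be avoided. A method that makes no error has to give up essentially all of a band of width $c\,n^{-2/d}$, where $c$ is an absolute constant. This band contains most of the sample until $n$ reaches $d^{d/4}$, up to a factor exponential in $d$. Allowing $\sqrt n$ errors does not help.

Two upper bounds complete the picture. First, the algorithm of ALZ attains the lower bound if its last step is replaced with a test against tangent slabs. Second, the super-exponential cost is specific to nearly error-free clustering. When the ambient dimension is $O(d)$, a rule that recenters each neighborhood at random labels $99\%$ of the points correctly from $e^{O(d)}$ observations. For instance, with $n=d^{d/5}$ it errs on a fraction $O(d^{-1/5})$ of the sample, yet in the worst case no method can label a fraction larger than $\exp(-c\,d^{1/5})$ without error.

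Section~\ref{sec:method} reviews earlier work and describes the two algorithms. Section~\ref{sec:math} defines the model and states the results, which are discussed in Section~\ref{sec:disc} and proved in Section~\ref{sec:proofs}.

\section{The methodology}\label{sec:method}

\subsection{Some precedents}

Guarantees for intersecting clusters go back to Arias-Castro, Chen and Lerman (2011) for curves and to ALZ for surfaces. Later ones include those of Garc\'ia Trillos, He and Li (2023) and of Chen, Little and Narayan (2025). Aamari and Berenfeld (2024) estimate mixtures of manifolds of different dimensions at optimal rates. Lower bounds are scarcer. Arias-Castro (2011) bounds the separation needed between disjoint clusters, and Kinger, Dyballa and Zucker (2026) give thresholds for disjoint manifolds. Chen and Li (2026) prove a minimax lower bound for intersecting manifolds, but it concerns the estimation of Laplacian eigenpairs. We know of no lower bound on the number of points that must be left unlabeled, and of no result identifying how the cost of an intersection grows with $d$.

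The scale $n^{-2/d}$ is familiar as the rate of manifold estimation (Genovese et al., 2012; Kim and Zhou, 2015; Aamari and Levrard, 2019). Like those authors, we perturb a surface with bumps. Disjoint bumps are of little use here, because their tops occupy an exponentially small part of the volume, whereas we need nearly \emph{every} point of a band to be in doubt. We use bumps that cover the surfaces, most of them minute and a few of them tall. Our criterion, which allows abstentions but no errors, is the clustering analog of reliable learning (Rivest and Sloan, 1988; El-Yaniv and Wiener, 2010).

For the matching upper bound, local PCA has to work at radius $d^{-1/4}$. The explicit bounds of Lim, Oberhauser and Nanda (2021) require a radius of order $d^{-5/2}$, which would cost $d^{5d/2}$ points. We derive the estimate we need from Bochner's formula, following the $L^2$ approach to Poincar\'e inequalities of Nguyen (2014) and Kolesnikov and Milman (2017).

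\subsection{The algorithms}

The data are $x_1,\dots,x_n\in\R^D$, and $B(x,r)$ denotes a closed Euclidean ball.

\subsubsection{Local covariances, with abstention}

Steps 1--4 below are those of Algorithm~2 in ALZ. Step~5 uses slabs, as in Genovese et al.\ (2012) and Aamari and Berenfeld (2024).

\medskip\noindent\textbf{Algorithm 1.} The parameters are $d,r,\eps,\eta,w$.
\begin{enumerate}\itemsep0pt
\item Let $\bC_i$ be the empirical covariance of the data in $B(x_i,r)$.
\item Join $x_i$ and $x_j$ if $\|x_i-x_j\|\le\eps$ and $\|\bC_i-\bC_j\|\le\eta r^2$.
\item Delete $x_i$ if $\|\bC_i-\bC_j\|>\eta r^2$ for some $x_j\in B(x_i,r)$.
\item Call the remaining connected components \emph{groups}.
\item Call $x_j$ an \emph{anchor} if all the data in $B(x_j,2r)$ belong to one group, and let $Q_j$ be the projection onto the top $d$ eigenvectors of $\bC_j$. A data point $x_i$ \emph{fits} a group if that group has an anchor $x_j$ with
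\[
\|x_i-x_j\|\le\eps,\qquad \|(I-Q_j)(x_i-x_j)\|\le w .
\]
Label $x_i$ if it fits exactly one group, and abstain otherwise. If the number of groups is not two, abstain everywhere.
\end{enumerate}

\subsubsection{Randomly recentered neighborhoods}

The second algorithm guesses the missing labels. In high dimension, a ball around a point of one surface can be dominated by the other surface. But if the center is perturbed by Gaussian noise and the neighborhood is given Gaussian weights, Bayes' rule makes the original point a typical member of its neighborhood. The same decomposition of a measure underlies stochastic localization (El Alaoui and Montanari, 2022).

\medskip\noindent\textbf{Algorithm 2.} Let $\sigma=r/\sqrt{d+2}$, and let $\theta$ be a further parameter. Run Algorithm~1, and treat each unlabeled $x_i$ as follows, using an arbitrary label if a step cannot be carried out.
\begin{enumerate}\itemsep0pt
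\item For $k=1,2$, let $Q^{(k)}$ be the projection at the nearest anchor of group $k$. Let $u_k$ be a unit vector in $\ker Q^{(k)}$ maximizing $\|Q^{(3-k)}u_k\|$.
\item Draw $y=x_i+\sigma z$ with $z\sim\mathcal N(0,I_D)$. Retain each $x_l$, $l\ne i$, independently with probability $\exp(-\|x_l-y\|^2/2\sigma^2)$.
\item Split the first $2d^2$ retained points into consecutive pairs $(x,x')$. Give $x_i$ the label $k$ for which fewer pairs satisfy $|\langle x-x',u_k\rangle|>\theta\sigma/4$.
\end{enumerate}

\section{Mathematical Analysis}\label{sec:math}

\subsection{Generative model}

A \emph{surface} is a compact, connected, smooth $d$-dimensional submanifold of $\R^D$, without boundary and with reach at least $1$. Let $\omega_d$ be the volume of the unit ball of $\R^d$. Fix $\theta\in(0,1/2]$ and $A\ge3$. A pair of surfaces $(S_1,S_2)$ is \emph{admissible} if $\vol(S_1\cup S_2)\le A^d\omega_d$, if $N=S_1\cap S_2$ is a nonempty smooth submanifold without boundary, of dimension less than $d$ and reach at least $\theta$, and if
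\begin{equation}\label{sep}
\delta(x):=\dist(x,S_{3-k})\ \ge\ \theta\min\{\dist(x,N),1\}\qquad\text{for }x\in S_k,\ k=1,2.
\end{equation}
Condition \eqref{sep} quantifies both the incidence angle and the separation away from $N$; compare Lemma~18 of ALZ. The volume bound ensures that $e^{O(d)}$ points cover the surfaces at any fixed resolution. Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend on $(\theta,A)$ only, and \emph{not on $d$, $D$ or $n$}.

The points $x_1,\dots,x_n$ are independent and uniform on $S_1\cup S_2$. A \emph{method}, which may be randomized and may know $d,\theta,A$, gives each point a label in $\{1,2\}$ or abstains. Let $F$ be the fraction of points that it labels. Let $M$ be the number of wrong labels, minimized over the two ways of naming the clusters. The optimal \emph{yield} is
\[
Y(n,d,D)=\sup_{\text{methods}}\ \inf_{\text{admissible pairs}}\ \E\big[F\,\1\{M=0\}\big].
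\]
We write $\Psi(t)=\P(|Z|>t)$ for a standard normal $Z$.

\subsection{Performance limits and guarantees}

\begin{thm}\label{thm:lower}
There are absolute constants $c,C$ such that the following holds for $d\ge C$, $D\ge d+2$, $n\ge1$ and $M_0\ge0$. For every method there is an admissible pair on which
\[
\E\big[F\,\1\{M\le M_0\}\big]\ \le\ \Psi\big(c\sqrt d\,n^{-2/d}\big)+\frac{C^d(M_0+1)}n .
\]
\end{thm}

The pair is a small $C^2$ perturbation of two round spheres of equal radius that meet orthogonally along an equator.

For the upper bounds we take
\begin{equation}\label{param}
r=C_0\Big(\frac{\log n}n\Big)^{1/d},\qquad \eps=\frac{45\,r}\theta,\qquad \eta=\frac{\theta}{8(d+2)},\qquad w=C_0r^2,
\end{equation}
where $C_0=C_0(\theta,A)$ is a sufficiently large constant.

\begin{thm}\label{thm:upper}
Let $d\ge C$ and $n\ge C^d$. For every admissible pair, with probability at least $1-1/n$, Algorithm~1 makes no error and labels all the points farther than $Cr^2$ from $N$. Moreover,
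\[
\E\big[F\,\1\{M=0\}\big]\ \ge\ \Psi\big(C\sqrt d\,(\log n/n)^{2/d}\big).
\]
\end{thm}

\begin{cor}\label{cor}
For $d\ge C$, $D\ge d+2$ and $n\ge C^d$,
\[
\Psi\big(C\sqrt d\,(\log n/n)^{2/d}\big)\ \le\ Y(n,d,D)\ \le\ \Psi\big(c\sqrt d\,n^{-2/d}\big).
\]
The least $n_*$ such that $Y(n,d,D)\ge1/2$ for all $n\ge n_*$ satisfies
\[
(cd)^{d/4}\le n_*\le (Cd)^{d/4}.
\]
\end{cor}

The factor $(\log n)^{2/d}$ is at most $e^2$ unless $n$ exceeds $\exp(e^d)$. If the surfaces were instead at distance at least $\theta$ from each other, the connected components of a neighborhood graph would recover every label from $C^d$ points. A sample of that size also suffices in the presence of an intersection, when a small fraction of errors is acceptable.

\begin{thm}\label{thm:approx}
Let $d\ge C$, $D\le Ad$ and $n\ge C^d$. For every admissible pair, Algorithm~2 labels all the points and satisfies $\E[M/n]\le C(\log n/n)^{1/d}$.
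\end{thm}

\section{Discussion}\label{sec:disc}

The band removed by ALZ can be narrowed from order $r$ to order $r^2$, with constants free of the dimension. Apart from the logarithm, no method can do better. The obstruction concerns certainty: in our example most points have an obvious best label, but the other label keeps a posterior probability of at least $e^{-O(d)}$, and the sample is large enough for such events to occur many times.

Theorem~\ref{thm:lower} applies a fortiori to the bounded-noise model of ALZ, which contains the noiseless one. Our upper bounds are proved only without noise and for uniform sampling. We do not know whether the condition $D\le Ad$ is needed in Theorem~\ref{thm:approx}, and we do not claim that the bound there is optimal.

\section{Proofs}\label{sec:proofs}

We assume throughout that $d$ is large and that $r$ is below a small constant. For the choice \eqref{param}, the latter follows from $n\ge C^d$. We put $\sigma^2=r^2/(d+2)$. For $x$ on a surface, $P_x$ is the orthogonal projection onto the tangent space $T_x$. Matrices carry the operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We use the elementary bounds
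\begin{equation}\label{Psi}
1-\Psi(t)\le t,\qquad \Psi(t)\le e^{-(t+t^2)/4},\qquad \Psi(t/2)-\Psi(t)\ge \tfrac t3\,e^{-t^2/2}\qquad(t\ge0).
\end{equation}

\subsection{Preliminaries}

\subsubsection{Smooth surfaces}

A compact submanifold $S$ has reach at least $1$ if and only if
\begin{equation}\label{federer}
\|(I-P_x)(y-x)\|\le\tfrac12\|y-x\|^2\qquad\text{for all }x,y\in S
\end{equation}
(Federer, 1959, Th.~4.18). Its second fundamental form ${\rm II}$ then has norm at most $1$ (Niyogi, Smale and Weinberger, 2008, Prop.~6.1). By the Gauss equation, its sectional curvatures lie in $[-2,1]$. Its injectivity radius is at least $\pi$ (Alexander and Bishop, 2006, Cor.~1.4). When $\|x-y\|<2$, the geodesic distance satisfies $d_S(x,y)\le2\arcsin(\|x-y\|/2)$ (Boissonnat, Lieutier and Wintraecken, 2019). These facts and the Bishop--G\"unther volume comparison give, for $x,y\in S$ and $s\le c$,
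\begin{equation}\label{ball}
\|P_x-P_y\|\le2\|x-y\|,\qquad \vol(S\cap B(x,s))=\omega_ds^de^{O(ds^2)}\ge\omega_d(s/2)^d .
\end{equation}

\subsubsection{Intersections}

Fix an admissible pair. A \emph{normal geodesic} is a unit-speed geodesic of $S_1$ or $S_2$ that starts on $N$, orthogonally to $N$.

\begin{lem}\label{lem:inter}
(a) If a normal geodesic of $S_k$ starts at $x_0$ with velocity $v$, then $v$ is at distance at least $\theta$ from the tangent space of $S_{3-k}$ at $x_0$.

(b) If $x\in S_1$, $y\in S_2$ and $\|x-y\|\le c$, then $\|P_x-P_y\|\ge\theta/2$.

(c) For $s\le c$, every $x\in S_k$ is within $3s/\theta$ of some $x'\in S_k$ with $\delta(x')\ge s$.
\end{lem}

\begin{proof}
Let $\zeta$ be the geodesic in (a). For $t<\theta$ we have $\dist(x_0+tv,N)=t$ and $\|\zeta(t)-x_0-tv\|\le t^2/2$. Hence $\delta(\zeta(t))\ge\theta(t-t^2/2)$ by \eqref{sep}, and letting $t\to0$ gives (a). In (b), both points are within $2c/\theta$ of a common point of $N$, and we apply (a) and \eqref{ball}. In (c), we may assume $\delta(x)<s$. Then some $x_0\in N$ is within $s/\theta$ of $x$, and we take $x'=\zeta(2s/\theta)$.
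\end{proof}

\subsubsection{Volumes near an intersection}

The next lemma says that volume cannot concentrate near $N$ much more than it does near the equator of a sphere.

\begin{lem}\label{lem:tube}
Let $S\in\{S_1,S_2\}$ and $0<s\le c$.

(a) The points of $S$ farther than $s$ from $N$ have volume at least $\Psi(C\sqrt d\,s)\vol(S)$.

(b) Let $f\ge0$ vanish at geodesic distance more than $s$ from $N$. If $\int_0^sf(\zeta(t))\,dt\le1$ for every normal geodesic $\zeta$ of $S$, then $\int_Sf\le C\sqrt d\,\vol(S)$.
\end{lem}

\begin{proof}
The normal exponential map of $N$ in $S$ is injective up to a small constant radius $t_1$. Indeed, suppose that two normal geodesics of length at most $t_1$ end at $x$. Their starting points differ, by the bound on the injectivity radius. They are joined by a geodesic of $N$ of length at most $4t_1$ and curvature at most $1/\theta$. By Hessian comparison, $\frac12d_S(x,\cdot)^2$ has second derivative at least $1/2-5t_1/\theta>0$ along this curve. But its first derivative vanishes at both ends, a contradiction.

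Let $m$ be the codimension of $N$ in $S$. Along a normal geodesic with initial velocity $v$, the volume element is $t^{m-1}J(t)$, and replacing $v$ with $-v$ replaces $J(t)$ with $J(-t)$. In a parallel frame of $v^\perp$, we have $J=\det H$ with
\[
H(t)=U(t)\Pi-V(t)\mathsf A\Pi+t^{-1}V(t)(I-\Pi).
\]
Here $\Pi$ projects onto the tangent space of $N$, and $\mathsf A$ is the shape operator of $N$ in direction $v$, so that $\|\mathsf A\|\le1/\theta$. The matrices $U,V$ solve the Jacobi equation $X''+\mathsf RX=0$, where $\|\mathsf R\|\le2$, with initial data $(I,0)$ and $(0,I)$. Since $(tV'-V)'=-t\mathsf RV=O(t^2)$, the first two derivatives of $t^{-1}V$ are bounded. Thus $H(0)=I$ and $\|H'\|,\|H''\|\le C$. Decreasing $t_1$ if necessary, we get
\[
|(\log J)''|=\big|\tr\big(H^{-1}H''-(H^{-1}H')^2\big)\big|\le C_1d\qquad\text{on }[-t_1,t_1],
\]
for a constant $C_1\ge1$. So $\varrho(t):=t^{m-1}(J(t)+J(-t))$ is within a factor $e^{C_1dt^2/2}$ of $2t^{m-1}\cosh(J'(0)t)$. Consequently,
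\begin{equation}\label{mono}
\varrho(t')\ge(t'/t)^{m-1}e^{-C_1dt'^2}\varrho(t)\qquad\text{for }0<t\le t'\le t_1 .
\end{equation}
Put $\ell=d^{-1/2}$.

(a) Points within Euclidean distance $s$ of $N$ are within geodesic distance $2s$. With $\lambda=\sqrt d\,s$, \eqref{mono} gives $\int_0^{2s}\varrho\le C\lambda e^{C\lambda^2}\int_{2s}^{2s+\ell}\varrho$. Integrating over the unit normal bundle, we find that the proportion of $S$ farther than $s$ from $N$ is at least $(1+C\lambda e^{C\lambda^2})^{-1}\ge e^{-C(\lambda+\lambda^2)}$. Now use \eqref{Psi}.

(b) It suffices to show that $t^{m-1}J(t)\le C\sqrt d\int_0^{t_1}\varrho$ for $0<t\le s$. Define $c_1$ by $8C_1c_1^2=\log2$. If $t\le c_1\sqrt{m/d}$, then \eqref{mono} gives $\varrho\ge c\varrho(t)$ on $[2t,2t+\ell]$. Otherwise, the function $t'\mapsto\log(t'^{\,m-1}J(t'))$ has second derivative at least $-Cd$ on the interval $|t'-t|\le c_1\ell/2$. On one of the two halves of this interval, it therefore stays above its value at $t$ minus $C$. The claim follows in both cases.
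\end{proof}

\subsubsection{Covariances}

We need a version of Lemma~13 of ALZ that is uniform in $d$.

\begin{lem}\label{lem:cov}
Let $S$ be a surface, $x\in S$ and $r\le c$. The covariance $\bC$ of the uniform distribution on $\Omega=S\cap B(x,r)$ satisfies $\|\sigma^{-2}\bC-P_x\|\le Cr$.
\end{lem}

\begin{proof}
Take $x=0$ and $\phi(y)=(r^2-\|y\|^2)/2$. Derivatives are intrinsic to $S$, and $\E$ is the average over $\Omega$. We have $\nabla\phi=-P_yy$ and $\nabla^2\phi=-I-\langle y,{\rm II}\rangle$. So by \eqref{federer}, on $\Omega$,
\[
\|\nabla\phi\|\le r,\qquad \|\nabla\phi\|^2=(1+O(r^2))\|y\|^2,\qquad \|\nabla^2\phi+I\|\le r^2/2 .
\]
The only critical point of $\phi$ in $\Omega$ is $0$, so $\Omega$ is connected. Its boundary is smooth and convex. Integrating $\dv(\phi\nabla\phi)$ and $\dv(\phi^2\nabla\phi)$ gives
\begin{equation}\label{phi}
\E\phi=(1+O(r^2))\sigma^2,\qquad d\,\E\phi^2\le Cr^2\sigma^2 .
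\end{equation}

\emph{An identity.} Let $s\ge0$ and $\phi_s=\phi+s$. Let $g$ be smooth, with $X=\phi_s\nabla g$ tangent to $\partial\Omega$; this is automatic if $s=0$. Put $\cL g=\dv X$ and $\chi=\langle\nabla\phi,\nabla g\rangle$. We integrate Bochner's formula, in the form
$\dv(X\dv X-\nabla_XX)=(\dv X)^2-\tr((\nabla X)^2)-\Ric(X,X)$. This gives
\begin{equation}\label{bochner}
\int(\cL g)^2=\int\Big[\phi_s^2\|\nabla^2g\|_F^2+2\phi_s\nabla^2g(\nabla g,\nabla\phi)+\chi^2+\Ric(X,X)\Big]+b,
\end{equation}
where $b=-\int_{\partial\Omega}\nabla^2\phi(X,X)/\|\nabla\phi\|\ge\frac1{2r}\int_{\partial\Omega}\|X\|^2$. Note that $b=0$ if $s=0$.

\emph{A Poincar\'e inequality.} Write $\mathcal E=\int\phi_s\|\nabla g\|^2$, $\mathcal H=\int\phi_s^2\|\nabla^2g\|_F^2$ and $\mathcal W=\int\|X\|^2$. Integration by parts gives
\[
\int\chi\,\cL g=-\int\phi_s\big[\nabla^2\phi(\nabla g,\nabla g)+\nabla^2g(\nabla g,\nabla\phi)\big].
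\]
Add twice this to \eqref{bochner}. Since $2\chi\cL g-\chi^2\le(\cL g)^2$ and $\Ric\ge-2d$,
\[
2\int(\cL g)^2\ge(2-r^2)\mathcal E+\mathcal H+b-2d\,\mathcal W .
\]
Integrating $\dv(\|X\|^2\nabla\phi)$ gives
\[
(1-r^2/2)\,d\,\mathcal W\le2r^2\mathcal E+r(\mathcal H+\mathcal W)+2r^2b .
\]
For $r\le1/4$ this implies $2d\,\mathcal W\le8r^2\mathcal E+\mathcal H+b$, and hence $\int(\cL g)^2\ge(1-5r^2)\mathcal E$. For $s>0$, apply this to a first nonconstant Neumann eigenfunction of $-\cL$. Its eigenvalue is then at least $1-5r^2$. Letting $s\to0$ in the variational characterization of that eigenvalue, we obtain
\begin{equation}\label{poincare}
(1-5r^2)\Var(f)\le\E\big[\phi\|\nabla f\|^2\big]\qquad\text{for all smooth }f.
\end{equation}

\emph{Linear functions.} Let $u(y)=\langle y,e\rangle$ with $\|e\|=1$. By \eqref{ball}, \eqref{phi} and \eqref{poincare}, $\Var(u)\le(1+Cr^2)\sigma^2$ for every $e$, and $\Var(u)\le Cr^2\sigma^2$ if $e\perp T_x$.

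Now let $e\in T_x$, so that $\|\nabla u\|^2=1-O(r^2)$ and $\|\nabla^2u\|\le2r$. Take $s=0$ and $g=u+\alpha\phi$, where $\alpha=-\E[\phi\Delta u]/\E[\phi\Delta\phi]=O(r)$. Then $\nabla g=\nabla u+O(r^2)$, $\|\nabla^2g\|\le Cr$ and $\E\chi=-\E[\phi\Delta g]=0$. Also $\|\nabla\chi\|\le1+Cr^2$, so \eqref{poincare} gives $\E\chi^2\le(1+Cr^2)\sigma^2$. By \eqref{phi} and \eqref{bochner}, $\E(\cL g)^2\le(1+Cr^2)\sigma^2$. On the other hand,
\[
-\E[(u-\E u)\cL g]=\E[\phi\langle\nabla u,\nabla g\rangle]\ge(1-Cr^2)\sigma^2 .
\]
The Cauchy--Schwarz inequality yields $\Var(u)\ge(1-Cr^2)\sigma^2$.

The tangential and normal diagonal blocks of $\sigma^{-2}\bC$ are therefore $I+O(r^2)$ and $O(r^2)$. As $\bC$ is positive semidefinite, the off-diagonal blocks are $O(r)$.
\end{proof}

The Gaussian counterpart is needed only for Theorem~\ref{thm:approx}.

\begin{lem}\label{lem:gauss}
For each $\gamma\in(0,1)$ there is $c_\gamma>0$, depending only on $\gamma$ and $A$, with the following property. Let $S$ be a surface of volume at most $A^d\omega_d$, and let $x\in S$, $\|y-x\|\le c_\gamma$ and $r\le c_\gamma$. Let $X\in S$ have density proportional to $e^{-W}$, where $W=\|\cdot-y\|^2/2\sigma^2$. Then
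\[
\E\|X-y\|\le\gamma,\qquad\|\sigma^{-2}\Cov(X)-P_x\|\le\gamma,\qquad\E\langle X-\E X,e\rangle^4\le C\sigma^4
\]
for all unit vectors $e$, where $C$ is absolute.
\end{lem}

\begin{proof}
Let $R$ be a small multiple of $\gamma$, let $\Omega=S\cap B(x,R)$, and take $c_\gamma\le R/8$. Restricting to $B(x,r)$ shows that $\int_Se^{-W}\ge\omega_d(r/2)^de^{-R^2/32\sigma^2}$. Since $\sigma^{-2}\ge d/r^2$, for small $c_\gamma$ we have
\[
\E\big[(1+\|X-y\|^4)\1\{X\notin\Omega\}\big]\le C(2A/r)^de^{R^2/32\sigma^2-R^2/8\sigma^2}\le\sigma^5 .
\]
So $\E\|X-y\|\le2R$, and conditioning on $\Omega$ changes the moments in question by $O(\sigma^5)$.

We have $\|\sigma^2\nabla^2W-I\|\le\|\cdot-y\|$, so that $\Ric+\nabla^2W\ge\kappa:=(1-3R)/\sigma^2$ on $\Omega$. On a compact connected manifold with convex boundary, such a bound implies $\kappa\Var(f)\le\E\|\nabla f\|^2$ under the density proportional to $e^{-W}$ (the Bakry--\'Emery criterion; see Kolesnikov and Milman, 2017). Apply this to $u=\langle\cdot,e\rangle$ and to the square of its centered version. We get the fourth-moment bound, the bound $\Var(u)\le(1+CR)\sigma^2$, and $\Var(u)\le CR^2\sigma^2$ if $e\perp T_x$.

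For $e\in T_x$ we work on all of $S$, with $\cL u=\Delta u-\langle\nabla W,\nabla u\rangle$. The integrated Bochner formula gives
\[
\E(\cL u)^2=\E\big[\|\nabla^2u\|_F^2+(\Ric+\nabla^2W)(\nabla u,\nabla u)\big]\le2d+(1+2R)/\sigma^2\le(1+CR)/\sigma^2 .
\]
Also $-\E[(u-\E u)\cL u]=\E\|\nabla u\|^2\ge1-CR^2$. Hence $\Var(u)\ge(1-CR)\sigma^2$, and we conclude as in Lemma~\ref{lem:cov}.
\end{proof}

\subsection{The lower bound}

We prove Theorem~\ref{thm:lower}. All constants in this subsection are absolute. We build two surfaces inside the unit sphere $\Sigma$ of $\R^{d+2}\subset\R^D$. They become admissible after a dilation by $2$, which does not affect the clustering problem. Let $x^{(k)}$ denote the $k$th coordinate of $x$, and let $\Sigma_k=\{x\in\Sigma:x^{(k)}=0\}$ for $k=1,2$.

\subsubsection{A random pair of surfaces}

With small constants $c_1,c_2$ to be chosen, put
\[
\rho=c_1n^{-1/d},\qquad h=c_2\rho^2,\qquad L=13^{d+2},\qquad p=100^{-d}.
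\]
Let $\{a_j\}$ be a maximal $\rho$-separated subset of $\Sigma$. By comparing volumes, a ball of radius $6\rho$ contains at most $L$ of these centers. Let $B_j=B(a_j,2\rho)$, and call $j\ne j'$ \emph{adjacent} if $B_j$ meets $B_{j'}$. Color the indices with $L$ colors so that adjacent indices have different colors. Let $\psi_j(x)=\psi(\|x-a_j\|/\rho)$, where $\psi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

Consider the probability density
\[
q=\frac{1-p}{2p}\1_{[-p,p]}+\frac p2\1_{[-1,1]},\qquad\text{for which}\quad \frac p2\le q\le\frac1p\quad\text{on }[-1,1].
\]
Each index carries a pair $\xi_j=(\xi_{j1},\xi_{j2})$, and is called \emph{tall} if $\max_k|\xi_{jk}|>p$. We draw all the $\xi_{jk}$ independently from $q$, and condition on no two adjacent indices being tall. Given the other pairs $\xi_{-j}$, either an adjacent index is tall and $j$ is not, or $\xi_j$ has density $q\otimes q$. In particular, $\P(j\text{ is tall})\le2p$. Define
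\[
f_k=h\sum_j\xi_{jk}\psi_j,\qquad F_k(x)=x^{(k)}-f_k(x),\qquad S_k=\{x\in\Sigma:F_k(x)=0\}.
\]
We have $\sum_j|\xi_{jk}|\1_{B_j}\le1+Lp\le2$. So $|f_k|\le2h$, $\|\nabla f_k\|\le Cc_2\rho$ and $\|\nabla^2f_k\|\le Cc_2$ on $\R^{d+2}$. We choose $c_2$ so that these three quantities are below a sufficiently small absolute constant $\gamma$.

\subsubsection{The pair is admissible}

For $u\in\Sigma_k$, the equation $s=f_k(\sqrt{1-s^2}\,u+se_k)$ has a unique solution $s(u)$, by contraction. The resulting map $\Phi_k(u)=\sqrt{1-s^2}\,u+se_k$ is a diffeomorphism from $\Sigma_k$ onto $S_k$ that moves points by at most $4h\le\rho$. The singular values of its differential are $1+O(|f_k|+\|\nabla f_k\|)$, with $f_k$ evaluated at $\Phi_k(u)$. Its Jacobian thus lies between $1.1^{-d}$ and $1.1^d$. After dilation, the total volume is at most $2\cdot2.2^d(d+1)\omega_{d+1}\le3^d\omega_d$. Moreover, the uniform distribution $\mu_\xi$ on $S_1\cup S_2$ satisfies
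\begin{equation}\label{cell}
\mu_\xi(B_j)\le(C\rho)^d\le e^{-2d}/n
\end{equation}
once $c_1$ is small enough.

Let $S$ be one of $S_1$, $S_2$ and $N=S_1\cap S_2$. Its normal space at $x$ is spanned by $x$ and the relevant gradients $\nabla F_k(x)$, whose Gram matrix is $I+O(\gamma)$. For $y\in S$, we have
\[
|\langle y-x,x\rangle|=\tfrac12\|y-x\|^2,\qquad|\langle y-x,\nabla F_k(x)\rangle|\le\tfrac\gamma2\|y-x\|^2 .
\]
The normal component of $y-x$ is therefore at most $\|y-x\|^2$. By \eqref{federer}, $S$ has reach at least $1$ after dilation.

Finally, let $x\in S_1$, and note that $|F_2(x)|\le(1+\gamma)\dist(x,S_2)$. On $S_1\cap\{|F_2|\le1/2\}$, the intrinsic gradient of $F_2$ has norm at least $\sqrt3/2-O(\gamma)\ge0.8$. If $|F_2(x)|\le1/2$, its gradient flow leads from $x$ to $N$ within length $2\dist(x,S_2)$. Otherwise $\dist(x,S_2)\ge1/4$. The same holds with the indices exchanged. So $N$ is nonempty and, after dilation, \eqref{sep} holds with $\theta=1/2$.

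\subsubsection{Nearly all the points of a band are ambiguous}

Let $j(x)$ index the center nearest to $x\in\Sigma$, so that $\psi_{j(x)}(x)=1$. Call $x_i$ \emph{ambiguous} if
\begin{itemize}\itemsep0pt
\item[(i)] $|x_i^{(1)}|\le h/2$ and $|x_i^{(2)}|\le h/2$;
\item[(ii)] no index adjacent to $j(x_i)$ is tall;
\item[(iii)] no other data point lies in $B_{j(x_i)}$.
\end{itemize}
Call $u\in\Sigma_k$ \emph{quiet} if no tall center is within $6\rho$ of it. For such $u$, the point $\Phi_k(u)$ satisfies (ii) and lies in no tall ball. Its $k$th coordinate is then at most $hLp\le h/2$ in absolute value, and the Jacobian at $u$ is $1+O(dLp)$. If $u$ also lies in the band $|u^{(3-k)}|\le h/2$, then $\Phi_k(u)$ satisfies (i).

Let $\pi_0$ be the proportion of $\Sigma_k$ occupied by this band. Let $b$ and $b'$ be the proportions of non-quiet points in the two spheres and in the two bands, respectively. Both have mean at most $2Lp$. Given $\xi$, the probability that $x_1$ satisfies (i) and (ii) is at least
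\[
\pi_0\,\frac{(1-b')(1-CdLp)}{1+CdLp+1.1^db}\ \ge\ \pi_0\,\big(1-b'-1.1^db-2CdLp\big).
\]
Given $\xi$ and $x_1$, condition (iii) fails with probability at most $e^{-2d}$, by \eqref{cell}. Since $1.1^dLp=169\cdot0.143^d$, the point $x_1$ is ambiguous with probability at least $(1-e^{-d})\pi_0$.

To bound $\pi_0$, represent a uniform point of $\Sigma_k$ as a normalized Gaussian vector. Since $\P(\chi^2_d<d/100)\le e^{-d}$, we get $\pi_0\ge(1-e^{-d})(1-\Psi(t))$ with $t=\sqrt d\,h/20$. As $t^2\le d$, \eqref{Psi} gives
\begin{equation}\label{notamb}
\P(x_1\text{ is not ambiguous})\le\Psi(t)+2te^{-d}\le\Psi(t/2).
\end{equation}

\subsubsection{An ambiguous point may come from either surface}

Let $K_i\in\{1,2\}$ be the true label of $x_i$. Fix $i$ and $j$. The event that $x_i$ is ambiguous and $j(x_i)=j$ is determined by the data and $\xi_{-j}$. We claim that, on this event,
\begin{equation}\label{energy}
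\P\big(K_i=k\mid x_1,\dots,x_n,\ \xi_{-j},\ (K_l)_{l\ne i}\big)\ \ge\ \beta:=p^2/32,\qquad k=1,2.
\end{equation}

Fix $\xi_{-j}$ with no tall index adjacent to $j$, and let $V(\xi)=\vol(S_1\cup S_2)$. The joint law of $\xi_j$ and the labeled sample is
\[
q(\xi_{j1})\,q(\xi_{j2})\,d\xi_j\ V(\xi)^{-n}\prod_{l=1}^n\vol_{S_{K_l}}(dx_l).
\]
Outside $B_j$ the surfaces do not depend on $\xi_j$. By (iii), neither do the factors with $l\ne i$. If $V_0$ is the volume of the surfaces outside $B_j$, then \eqref{cell} gives $V_0^{-n}/2\le V(\xi)^{-n}\le V_0^{-n}$.

Within $\Sigma\cap B(a_j,\rho)$, the surface $S_k$ is the level set $\{G_k=h\xi_{jk}\}$, where
\[
G_k(x)=x^{(k)}-h\sum_{j'\ne j}\xi_{j'k}\psi_{j'}(x)
\]
does not depend on $\xi_j$. We integrate out $\xi_j$ with the coarea formula on $\Sigma$. On $\{K_i=k\}$, the point $x_i$ acquires a density with respect to the volume measure of $\Sigma$, which lies between one half of
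\[
V_0^{-n}\,h^{-1}\,q\big(G_k(x_i)/h\big)\,\|\nabla_\Sigma G_k(x_i)\|
\]
and this quantity itself. By (i) and (ii), for both values of $k$ we have $|G_k(x_i)|\le h/2+hLp\le h$ and $1/2\le\|\nabla_\Sigma G_k(x_i)\|\le2$. The ratio of the two densities, in either order, is thus at least $\frac12\cdot\frac{p^2}2\cdot\frac14$. This proves \eqref{energy}.

\subsubsection{Conclusion}

Fix a color. Condition on the data, on the internal randomness of the method, and on the pairs $\xi_j$ of all other colors. This determines the output of the method. It also determines the set $\mathcal I$ of ambiguous points $x_i$ that receive a label and for which $j(x_i)$ has the given color.

Reveal the true labels in $\mathcal I$ one at a time. By \eqref{energy} and the tower property, under either naming of the clusters, the number of errors in $\mathcal I$ stochastically dominates $T\sim{\rm Bin}(|\mathcal I|,\beta)$. Now
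\[
\P(T\le M_0)\le(M_0+1)\,\E\frac1{T+1}\le\frac{M_0+1}{(|\mathcal I|+1)\beta}.
\]
Hence $\E[|\mathcal I|\,\1\{M\le M_0\}]\le2(M_0+1)/\beta$. Summing over the colors and using \eqref{notamb},
\[
\E\big[F\,\1\{M\le M_0\}\big]\le\Psi(\sqrt d\,h/40)+\frac{2L(M_0+1)}{\beta n}.
\]
The left side is an average over $\xi$, so the same bound holds for some admissible pair. Since $2L/\beta\le C^d$, Theorem~\ref{thm:lower} follows. \qed

\subsection{Performance guarantees for Algorithm 1}

We prove Theorem~\ref{thm:upper}. Put $K=9/\theta$ and $a=r/(2K)$. Then $\eps=5Kr$ and $\eta r^2=\theta\sigma^2/8$. Let $\bC(x)$ be the covariance of the uniform distribution on $(S_1\cup S_2)\cap B(x,r)$.

\subsubsection{The sample and its covariances}

By \eqref{ball}, for $x\in S_k$ the set $S_k\cap B(x,a/2)$ has probability at least $(a/4A)^d$. This is at least $4^d\log n/n$ if $C_0\ge32KA$. By the same volume bound, each surface has an $(a/2)$-net with at most $(8A/a)^d\le n$ points. The union and Chernoff bounds then show that, with probability at least $1-1/(2n)$, every point of $S_k$ is within $a$ of a data point from $S_k$, and every $B(x_i,r)$ contains at least $2^d\log n$ other data points. With Lemma~\ref{lem:inter}(c), this gives, for $a\le s\le c$:
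\begin{equation}\label{dense}
\text{every point of $S_k$ is within $Ks$ of a data point $x_j\in S_k$ with $\delta(x_j)\ge s$.}
\end{equation}

Given $x_i$ and their number, the other points in $B(x_i,r)$ are independent and uniform. By the bounded differences inequality, an average of $m$ i.i.d.\ vectors of norm at most $R$ in a Hilbert space is within $R(1+\sqrt{8\log n})/\sqrt m$ of its mean, with probability at least $1-n^{-4}$. Apply this to $v=x_l-x_i$ and to $vv^\top$. When $\delta(x_i)>r$, apply it also to $(I-P_{x_i})v$ and $(I-P_{x_i})vv^\top$, whose norms are at most $r^2/2$ and $r^3/2$ by \eqref{federer}. Including $x_i$ itself changes each average by at most $R/m$. So, on an event of total probability at least $1-1/n$, we also have, for all $i$,
\begin{equation}\label{emp}
\begin{aligned}
\|\bC_i-\bC(x_i)\|&\le C2^{-d/2}r^2,\\
\|(I-P_{x_i})(\bC_i-\bC(x_i))\|&\le C2^{-d/2}r^3\qquad\text{if }\delta(x_i)>r .
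\end{aligned}
\end{equation}
We work on this event.

Call $x_i$ \emph{clean} if $\delta(x_i)\ge a$. Suppose that $x_i\in S_1$ is clean, with $\delta=\delta(x_i)\le r$, and let $x'$ be its nearest point on $S_2$. By \eqref{federer}, $\|y-x_i\|^2\ge\delta^2+(1-\delta)\|y-x'\|^2$ for $y\in S_2$. Hence, by \eqref{ball},
\[
\frac{\vol(S_2\cap B(x_i,r))}{\vol(S_1\cap B(x_i,r))}\le(1-a^2/r^2)^{d/2}e^{Cdr}\le e^{-cd}.
\]
So the other surface changes the covariance by at most $Cr^2e^{-cd}$. As $d$ is large and $r$ is small, Lemma~\ref{lem:cov} and \eqref{emp} give
\begin{equation}\label{clean}
\|\sigma^{-2}\bC_i-P_{x_i}\|\le\theta/50\qquad\text{for every clean }x_i.
\end{equation}
Consider two clean points within distance $\eps$. By \eqref{ball}, $\|\bC_i-\bC_j\|\le\eta r^2$ if they lie on the same surface. By Lemma~\ref{lem:inter}(b), $\|\bC_i-\bC_j\|>2\eta r^2$ if they do not.

\subsubsection{There is one group on each surface}

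If $x_i$ is not clean, \eqref{dense} provides a clean point of each surface within $Ka+a\le r$ of $x_i$. Their covariances differ by more than $2\eta r^2$, so Step~3 deletes $x_i$. If $\delta(x_i)\ge2r$, all the data in $B(x_i,r)$ are clean and lie on one surface, so $x_i$ survives.

Two survivors within distance $\eps$ are therefore joined exactly when they lie on the same surface. By \eqref{dense}, the balls of radius $2Kr<\eps/2$ around the survivors from $S_k$ cover the connected set $S_k$. These survivors thus form a single group.

\subsubsection{The slab test}

Every data point with $\delta\ge4r$ is an anchor. By \eqref{dense}, every point of $S_k$ is within $\eps$ of an anchor on $S_k$. Conversely, an anchor $x_j$ has $\delta(x_j)>r$, for otherwise a data point of the other surface would lie within $r+a\le2r$ of it.

For an anchor, Lemma~\ref{lem:cov} and \eqref{emp} give $\|(I-P_{x_j})\bC_j\|\le Cr\sigma^2$. By \eqref{clean}, the $d$th eigenvalue of $\bC_j$ is at least $\sigma^2/2$. Since $Q_j$ and $P_{x_j}$ have the same rank,
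\begin{equation}\label{anchor}
\|Q_j-P_{x_j}\|=\|(I-P_{x_j})Q_j\|\le Cr,
\end{equation}
where $C$ does not depend on $C_0$.

Let $\|x_i-x_j\|\le\eps$. If $x_i$ is on the same surface as $x_j$, then $\|(I-Q_j)(x_i-x_j)\|\le\eps^2/2+Cr\eps\le w$ for large $C_0$. So every point fits its own group, and no error is made.

Suppose that $x_i$ also fits the other group, through the anchor $x_j$, and let $v=P_{x_j}(x_i-x_j)$. Then $x_i$ is within $w+Cr\eps$ of $x_j+v$, which is within $\eps^2/2$ of the point $\exp_{x_j}(v)$ of the other surface. Thus $\delta(x_i)\le Cr^2$, and $\dist(x_i,N)\le Cr^2$ by \eqref{sep}. This is the first assertion of the theorem.

By Lemma~\ref{lem:tube}(a), it follows that $\E[F\,\1\{M=0\}]\ge\Psi(t)-1/n$ with $t=C\sqrt d\,r^2$. We have $t\ge2n^{-2/d}$, $2t^2\le d$ and $n\ge C^d$. So \eqref{Psi} gives $\Psi(t)-\Psi(2t)\ge1/n$, which proves the second assertion. \qed

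\begin{proof}[Proof of Corollary~\ref{cor}]
Take $M_0=0$ in Theorem~\ref{thm:lower}. For $n\ge C^d$ with $C$ large enough, \eqref{Psi} shows that the last term there is absorbed by halving $c$. Together with Theorem~\ref{thm:upper}, this gives the bounds on $Y$. If $c'$ is small, the upper bound is below $1/2$ at $n=\lfloor(c'd)^{d/4}\rfloor$, and this $n$ exceeds $C^d$ for large $d$. If $C'$ is large, the lower bound is above $1/2$ at $n=\lceil(C'd)^{d/4}\rceil$, and it increases with $n$.
\end{proof}

\subsection{Performance guarantees for Algorithm 2}

We prove Theorem~\ref{thm:approx}. If $r\le e^{-d/2}$, Theorem~\ref{thm:upper} already gives $\E[M/n]\le C\sqrt d\,r^2\le Cr$. It therefore suffices to show that $\E[M/n]\le Cr+Ce^{-d/2}$.

Fix $i$, and carry out Step~2 whether or not $x_i$ is unlabeled. Define
\[
p_k(y)=\int_{S_k}e^{-\|x-y\|^2/2\sigma^2}dx,\qquad\Lambda=\log(p_1/p_2),
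\]
and let $\nu_{k,y}$ be the probability measure on $S_k$ with density proportional to the integrand. Given $x_i$, $y$ and their number, the retained points are i.i.d.\ from the mixture of $\nu_{1,y}$ and $\nu_{2,y}$ with weights $p_k/(p_1+p_2)$. These weights are also the posterior probabilities of the label of $x_i$ given $y$.

With probability at least $1-e^{-d/2}$, we have $\|z\|\le2\sqrt D$, so that $\|y-x_i\|\le2\sqrt A\,r$. In that case, if $x_i\in S_k$, integrating over $B(x_i,r)$ gives
\begin{equation}\label{mass}
p_k(y)\ge\omega_d(r/C)^d,
\end{equation}
where $C$ depends only on $A$.

\subsubsection{The recentered neighborhood is usually dominated by the right surface}

We show that
\begin{equation}\label{overlap}
\E\,e^{-|\Lambda(y)|}\le Cr+e^{-d/2}.
\end{equation}
Fix $z$ with $\|z\|\le2\sqrt D$. By symmetry, suppose that $x_i\in S_1$. Let $\gamma$ be a small constant, and let $s\le\min(\gamma,c_\gamma/2)$ be a constant to which Lemma~\ref{lem:tube} applies. In $\R^D$,
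\[
\nabla\log p_k=\sigma^{-2}\big({\rm mean}(\nu_{k,y})-y\big),\qquad\nabla^2\log p_k=\sigma^{-4}\Cov(\nu_{k,y})-\sigma^{-2}I .
\]
Let $\zeta$ be a normal geodesic of $S_1$ starting at $x_0$ with velocity $v$, and let $P^1,P^2$ be the two tangent projections at $x_0$. Apply Lemma~\ref{lem:gauss} at $x_0$ to both surfaces, and then Lemma~\ref{lem:inter}(a). For $0\le t\le s$, we get
\[
\sigma^2\frac{d^2}{dt^2}\Lambda(\zeta(t)+\sigma z)=v^\top(P^1-P^2)v+O(\gamma)\ge\theta^2/2 .
\]
The set of such $t$ where $|\Lambda|\le\lambda$ therefore has length at most $C\sigma\sqrt\lambda$. It follows that $\int_0^se^{-|\Lambda(\zeta(t)+\sigma z)|}dt\le C\sigma$. By Lemma~\ref{lem:tube}(b), the points $x_i$ within geodesic distance $s$ of $N$ contribute at most $C\sqrt d\,\sigma\le Cr$ to \eqref{overlap}.

For the other points, $\delta(x_i)\ge\theta s/2$, so that $p_2(y)\le A^d\omega_de^{-c/\sigma^2}$. By \eqref{mass}, $e^{-|\Lambda(y)|}\le(C/r)^de^{-cd/r^2}\le r$. This proves \eqref{overlap}.

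Let $\alpha$ be the mixture weight of the surface that did not generate $x_i$. By Bayes' rule,
\begin{equation}\label{alpha}
\E\alpha=\E\frac{2p_1p_2}{(p_1+p_2)^2}\le2\,\E\,e^{-|\Lambda(y)|}\le Cr+2e^{-d/2}.
\end{equation}

\subsubsection{The two counts identify the dominant surface}

Suppose that the event of Theorem~\ref{thm:upper} holds, that $\|z\|\le2\sqrt D$, and that $x_i\in S_1$ is unlabeled. Then $x_i$ fits both groups, so both nearest anchors are within $\eps$ of it. By \eqref{anchor} and Lemma~\ref{lem:inter}(b), $\|P_{x_i}u_1\|\le Cr$ and $\|P_{x_i}u_2\|\ge\theta/3$.

Let $X,X'$ be fresh independent draws from $\nu_{1,y}$, and put $\Delta_k=\langle X-X',u_k\rangle$. For small $\gamma$, Lemma~\ref{lem:gauss} gives
\[
\E\Delta_1^2\le4\gamma\sigma^2,\qquad\E\Delta_2^2\ge\theta^2\sigma^2/8,\qquad\E\Delta_2^4\le C\sigma^4 .
\]
By the Paley--Zygmund inequality, $\P(|\Delta_2|>\theta\sigma/4)\ge q_0$ for a constant $q_0>0$ that does not depend on $\gamma$. By Markov's inequality, $\P(|\Delta_1|>\theta\sigma/4)\le q_0/8$ if $\gamma$ is small. When $\alpha\le q_0/16$, the corresponding probabilities under the mixture still differ by at least $q_0/2$.

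By \eqref{mass}, the expected number of retained points is at least $2^d$ if $C_0$ is large. So at least $2d^2$ are retained, except with probability $e^{-d}$. The vectors $u_k$ depend on the data, so we use a uniform deviation bound. Half-spaces have VC dimension $D+1\le Ad+1$. By the Vapnik--Chervonenkis inequality, except with probability $e^{-d}$, the empirical law of the $d^2$ differences is within $q_0/10$ of the true law on every half-space. Each of the two frequencies is then within $q_0/5$ of its probability, and $x_i$ receives the right label.

Finally, $\P(\alpha>q_0/16)\le Cr+Ce^{-d/2}$ by \eqref{alpha}. Adding up the probabilities of the exceptional events completes the proof. \qed

\section*{References}
\begingroup\small\parindent0pt\parskip2pt

Aamari, E. and C. Berenfeld (2024). A theory of stratification learning. arXiv:2405.20066.

Aamari, E. and C. Levrard (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. \emph{Ann. Statist.} 47.

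Alexander, S. and R. Bishop (2006). Gauss equation and injectivity radii for subspaces in spaces of curvature bounded above. \emph{Geom. Dedicata} 117.

Arias-Castro, E. (2011). Clustering based on pairwise distances when the data is of mixed dimensions. \emph{IEEE Trans. Inform. Theory} 57.

Arias-Castro, E., G. Chen and G. Lerman (2011). Spectral clustering based on local linear approximations. \emph{Electron. J. Stat.} 5.

Arias-Castro, E., G. Lerman and T. Zhang (2013). Spectral clustering based on local PCA. arXiv:1301.2007, whose numbering we follow; \emph{J. Mach. Learn. Res.} 18 (2017).

Boissonnat, J.-D., A. Lieutier and M. Wintraecken (2019). The reach, metric distortion, geodesic convexity and the variation of tangent spaces. \emph{J. Appl. Comput. Topol.} 3.

Chen, H. and C. Li (2026). Minimax rates and improved spectral convergence for multi-manifold clustering. arXiv:2610.15892.

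Chen, H., A. Little and A. Narayan (2025). Robust multi-manifold clustering via simplex paths. arXiv:2507.10710.

El Alaoui, A. and A. Montanari (2022). An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory} 68.

El-Yaniv, R. and Y. Wiener (2010). On the foundations of noise-free selective classification. \emph{J. Mach. Learn. Res.} 11.

Federer, H. (1959). Curvature measures. \emph{Trans. Amer. Math. Soc.} 93.

Garc\'ia Trillos, N., P. He and C. Li (2023). Large sample spectral analysis of graph-based multi-manifold clustering. \emph{J. Mach. Learn. Res.} 24.

Genovese, C., M. Perone-Pacifico, I. Verdinelli and L. Wasserman (2012). Manifold estimation and singular deconvolution under Hausdorff loss. \emph{Ann. Statist.} 40.

Kim, A. and H. Zhou (2015). Tight minimax rates for manifold estimation under Hausdorff loss. \emph{Electron. J. Stat.} 9.

Kinger, S., L. Dyballa and S. Zucker (2026). Bracketing uncertainty in clustering under the manifold hypothesis. arXiv:2609.17892.

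Kolesnikov, A. and E. Milman (2017). Brascamp--Lieb-type inequalities on weighted Riemannian manifolds with boundary. \emph{J. Geom. Anal.} 27.

Lim, U., H. Oberhauser and V. Nanda (2021). Tangent space and dimension estimation with the Wasserstein distance. arXiv:2110.06357.

Nguyen, V. H. (2014). Dimensional variance inequalities of Brascamp--Lieb type and a local approach to dimensional Pr\'ekopa's theorem. \emph{J. Funct. Anal.} 266.

Niyogi, P., S. Smale and S. Weinberger (2008). Finding the homology of submanifolds with high confidence from random samples. \emph{Discrete Comput. Geom.} 39.

Rivest, R. and R. Sloan (1988). Learning complicated concepts reliably and usefully. \emph{Proc. AAAI}.

\endgroup
\end{document}
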